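\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Counting False Change Points of Kernel Estimates\\ via Wrong-Way Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Riedel's formula for the expected
number of false change points of a kernel smoother. Counting only the
crossings that run against the slope of the true curve treats light and heavy
smoothing together, and it corrects the range of halfwidths in the original
statement.
\end{abstract}

\section{Moments of Kernel Smoothers}

A kernel estimate of a derivative $f^{(\ell)}$ may change sign several times
where $f^{(\ell)}$ changes sign once. Mammen, Marron and Fisher (1992) and
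Mammen (1995) found the expected excess for density estimates. For regression,
Riedel (1995) sketched the corresponding formula, and Riedel (1997a, Theorem~7)
stated it in the generality considered here. His proof starts from the
integral of Leadbetter and Cryer (1965) and rewrites it in terms of the extrema
of the standardized mean. It then uses a localization theorem, a refined bias
expansion and Laplace's method.

This note starts instead from the fact that upcrossings and downcrossings
alternate. Near a point where $f^{(\ell)}$ increases through zero, the excess
is twice the number of downcrossings, up to an endpoint term. The expected
number of downcrossings is a positive integral, which we evaluate by the mean
value theorem. We need neither the Leadbetter-Cryer integral nor its
reformulation. We never locate the zero of the mean accurately, so the bias
expansion and the two hypotheses that support it also disappear. Part of
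Riedel's statement is false as written, and Section~3 gives the corrections
with counterexamples.

\medskip\noindent
{\bf Assumption A} {\em We observe $y_i=f(t_i)+\epsilon_i$, $1\le i\le N$,
where $f\in C^{\ell+1}[0,1]$ and the $\epsilon_i$ are independent
$N(0,\sigma^2)$ variables. The empirical distribution $F_N$ of the $t_i$ has
discrepancy $D=\sup|F_N-F|$ from a distribution $F$ on $[0,1]$ whose density
$F'$ is positive, continuous and of bounded variation. The kernel
$\kappa\in C^{\ell+1}[-1,1]$, extended by zero, satisfies $\int\kappa=1$ and
$\kappa^{(j)}(\pm1)=0$ for $0\le j\le\ell$, and $\kappa^{(\ell+1)}$ has bounded
variation. The halfwidth $h=h_N$ and the weights $w_i$ satisfy $h\to0$,
$D/h^{\ell+2}\to0$ and $\max_i|w_i-1|=O(D/h)$.}
\medskip

This is the setting of Riedel (1997a). The regularity of $F'$ is implicit
there: his Theorem~2 requires $F\in C^1$, and the proof of his Theorem~1 takes
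integrands containing $1/F'$ to have bounded variation.

On $[h,1-h]$, the estimate of $g=f^{(\ell)}$ is
\[
Z(t)=\frac1{Nh^{\ell+1}}\sum_{i=1}^N\frac{y_iw_i}{F'(t_i)}\,
\kappa^{(\ell)}\Big(\frac{t-t_i}{h}\Big).
\]
It is Lipschitz. Statements about derivatives exclude the finitely many points
$t_i\pm h$. Put
\[
m=\E Z,\qquad v^2=\Var\,Z,\qquad X=Z/v,\qquad M=m/v,\qquad \lambda^2=\Var\,X'.
\]
Let $\omega$ be the sum of the moduli of continuity of $g'$ and $F'$, and set
\[
s=(Nh^{2\ell+1})^{-1/2},\qquad z=h/s=(Nh^{2\ell+3})^{1/2},\qquad
\delta=\omega(h)+D/h^{\ell+2}.
\]
Thus $s$ is the noise level of $Z$, $1/z$ is that of $Z'$, and $\delta\to0$.
We write $\|\cdot\|$ for the $L_2$ norm and $a\sim b$ for $a/b\to1$. The
positive constants $c,C$ do not depend on $N$ and may change from line to line.

\begin{lemma}[Moments]\label{mom}
Under Assumption A, uniformly on $[h,1-h]$,
\begin{gather*}
m=g+O(h),\qquad m'=g'+O(\delta),\qquad v'/v=O(\delta/h),\\
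v=\frac{\sigma\|\kappa^{(\ell)}\|\,s}{\sqrt{F'}}\,[1+O(\delta)],\qquad
v\lambda=\frac{\sigma\|\kappa^{(\ell+1)}\|}{z\sqrt{F'}}\,[1+O(\delta)].
\end{gather*}
\end{lemma}

Such estimates go back to Gasser and M\"uller (1984). We follow Riedel in
deriving them from Koksma's inequality (Niederreiter 1992), whose proof we
include.

\medskip\noindent
{\em Proof.} The measures $dF_N$ and $dF$ differ by at most $2D$ on each
interval. Integrating over level sets gives $\int q\,d(F_N-F)=O(D)$ for bounded
monotone $q$. Taking differences extends this, uniformly, to all $q$ with
supremum norm and variation $O(1)$. If $q$ is supported in $[t-h,t+h]$, which
has $F_N$-mass $O(h)$, inserting the factors $w_i$ or $w_i^2$ costs another
$O(D)$. Hence, for $j,k\in\{0,1\}$,
\begin{align}
m^{(j)}(t)&=\int\kappa(u)\,g^{(j)}(t-hu)\,du+O(D/h^{\ell+j+1}),\label{mean}\\
\Cov[Z^{(j)}(t),Z^{(k)}(t)]&=\frac{\sigma^2s^2}{h^{j+k}}
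\left[\int\frac{\kappa^{(\ell+j)}(u)\kappa^{(\ell+k)}(u)}{F'(t-hu)}\,du
+O(D/h)\right],\label{cov}
\end{align}
where we integrated by parts $\ell+j$ times in (\ref{mean}). Now replace
$t-hu$ by $t$, and use $\int\kappa^{(\ell)}\kappa^{(\ell+1)}=0$,
$vv'=\Cov[Z,Z']$ and $(v\lambda)^2=\Var\,Z'-(v')^2$. \eop

\section{Crossings in One Direction}

The number of downcrossings of a continuous function $X$ is the supremum of
those $n$ for which there are $a_1<b_1<\dots<a_n<b_n$ with $X(a_i)>0>X(b_i)$.
Upcrossings are downcrossings of $-X$, and the number of sign changes is the
sum of the two counts. We write $x^\pm=\max(\pm x,0)$, and $\phi,\Phi$ for the
standard normal density and distribution function.

The next lemma is a case of the formula of Rice (1945), and discretization is
the classical way to prove it (Cram\'er and Leadbetter 1967; Kratz 2006).
Because $X$ has unit variance, the proof takes a few lines.

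\begin{lemma}[Rice]\label{rice}
For large $N$, the expected number of downcrossings of $X$ on a closed interval
$J\subset[h,1-h]$ is $\int_J\phi(M)\,\E[(X')^-]\,dt$. For upcrossings, replace
$(X')^-$ by $(X')^+$.
\end{lemma}

\noindent
{\em Proof.} Fix $N$ and divide $J$ into $2^n$ cells of length $\tau$. Almost
surely $X$ vanishes at no division point, so the number of cells $[a,b]$ with
$X(a)>0>X(b)$ increases with $n$ to the number of downcrossings. As $X(a)$ and
$X(b)$ have equal variances, the Gaussian variables
\[
S=[X(a)+X(b)]/2,\qquad V=[X(b)-X(a)]/\tau
\]
are independent. The cell is counted exactly when $|S|<\tau V^-/2$. If $p$ is
the density of $S$, the probability of this event is
\[
\tau\,\E\Big[V^-\int_{-1/2}^{1/2}p(\tau V^-u)\,du\Big].
\]
We have $|V|\le C_N(1+\sum|\epsilon_i|)$ and $\Var\,S=1-\tau^2\Var\,V/4$, so
the expectation is bounded uniformly over small cells. It tends to
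$\phi(M(t))\,\E[X'(t)^-]$ as the cell shrinks to a point $t$ of
differentiability. Sum over the cells and apply dominated convergence. For
upcrossings, use $-X$. \eop

For a standard normal variable $G$, define
\[
\Psi(x)=\E[(x+G)^-]=\phi(x)-x[1-\Phi(x)].
\]
Then $\E[(X')^-]=\lambda\Psi(M'/\lambda)$. The function $\Psi$ is positive,
continuous and decreasing, and
\begin{equation}\label{psi}
\Psi(x)=\frac{\phi(x)}{x^2}\int_0^\infty ue^{-u-u^2/(2x^2)}\,du
\sim\frac{\phi(x)}{x^2}\qquad(x\to+\infty).
\end{equation}
In particular, $\Psi(x)\ge ce^{-x^2}$ for all real $x$.

\section{Expected Excess of Change Points}

Let $\hat K$ be the number of $\ell$-change points of the estimate, that is,
the number of sign changes of $Z$ on $[h,1-h]$. We keep Riedel's nondegeneracy
condition.

\medskip\noindent
{\bf Assumption B} {\em The zeros of $g=f^{(\ell)}$ in $[0,1]$ are
$x_1,\dots,x_K\in(0,1)$, with $K\ge1$ and $g'(x_k)\ne0$ for each $k$.}

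\begin{thm}[After Riedel (1997a)]\label{main}
Let Assumptions A and B hold, and let $Nh^{2\ell+1}\to\infty$. Put
\[
H(x)=\frac{\Psi(x)}x=\frac{\phi(x)}x+\Phi(x)-1,\qquad
z_k=\sqrt{\frac{|f^{(\ell+1)}(x_k)|^2NF'(x_k)h^{2\ell+3}}
{\sigma^2\|\kappa^{(\ell+1)}\|^2}}.
\]
i) If $\limsup hN^{1/(2\ell+3)}<\infty$, or more generally if $z^2\delta\to0$,
then
\begin{equation}\label{formula}
\E\hat K-K\sim2\sum_{k=1}^KH(z_k).
\end{equation}
ii) If $hN^{1/(2\ell+3)}\to\infty$ at any rate, both sides of (\ref{formula})
are of the form $\exp\big(-[\tfrac12+o(1)]\min_kz_k^2\big)$.
\end{thm}

\noindent
{\em Proof.} Note that $s\to0$ and that each $z_k$ is a constant multiple of
$z$. Let $L=L_N\to\infty$ so slowly that $r=L(h+s)\to0$ and $L\delta\to0$. In
case i), require also that $L\delta(1+z)^2\to0$. We have $r/s=L(1+z)$. For large
$N$, the windows $J_k=[x_k-r,x_k+r]$ are disjoint and lie in $[h,1-h]$.

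Let $W_k$ count the wrong-way crossings in $J_k$: downcrossings if $g'(x_k)>0$
and upcrossings otherwise. Let $R$ count the sign changes outside the windows,
and let $B$ count the window endpoints at which $Z$ and $g$ have opposite
signs. Since crossings alternate in direction, almost surely
\begin{equation}\label{count}
\hat K-K=2\sum_{k=1}^KW_k+R-B.
\end{equation}

{\em The windows.} By symmetry, suppose that $a=g'(x_k)>0$. On $J_k$ we have
$m=O(r)$, while $g'$ and $F'$ differ from their values at $x_k$ by at most
$\omega(r)\le2\delta r/h$. Lemma~\ref{mom} gives
\[
vM'=m'-mv'/v=a+O(\delta r/h),\qquad
v\lambda=\frac a{z_k}\,[1+O(\delta+\omega(r))].
\]
The last bracket tends to one, so $M'/\lambda=z_k+O(\delta r/s)$ on $J_k$. By
Lemma~\ref{rice} and the mean value theorem,
\[
\E W_k=\Psi(\zeta_k)\int_{J_k}\phi(M)\,\lambda\,dt,\qquad
\zeta_k=z_k+O\big(L\delta(1+z)\big),
\]
where $\zeta_k$ lies between the infimum and supremum of $M'/\lambda$ on $J_k$.

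Substitute $u=m(t)/v(x_k)$. Uniformly on $J_k$, we have $m'\sim a$ and
$v\sim v(x_k)$, so $M=[1+o(1)]u$ and $\lambda\,dt=[1+o(1)]\,du/z_k$. The limits
of integration tend to $\pm\infty$, because $m(x_k\pm r)\sim\pm ar$ and
$r/s\to\infty$. Since $\int\phi=1$,
\begin{equation}\label{window}
\E W_k\sim\Psi(\zeta_k)/z_k\ge cz^{-1}e^{-C(1+z)^2}.
\end{equation}

{\em The remainder.} By Lemma~\ref{mom}, $M'=O(1/s+|M|/h)$ and
$\lambda=O(1/h)$. Thus, throughout $[h,1-h]$,
\begin{equation}\label{crude}
\phi(M)\,\E|X'|\le\phi(M)(|M'|+\lambda)\le C\,(1/s+1/h)\,e^{-M^2/4}.
\end{equation}
Put $d(t)=\min_k|t-x_k|$. Assumption B gives $|g|\ge cd$. Where $d\ge r$, the
mean $m=g+O(h)$ therefore has the sign of $g$, and $|M|\ge cd/s$. Integrating
(\ref{crude}) over this set bounds $\E R$, and $\E B\le2K\Phi(-cr/s)$. Together,
\begin{equation}\label{rest}
\E R+\E B\le C(1+s/h)\,e^{-cr^2/s^2}=Cz^{-1}(1+z)\,e^{-cL^2(1+z)^2}.
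\end{equation}
As $L\to\infty$, this is negligible compared with (\ref{window}). So
(\ref{count}) yields
\begin{equation}\label{general}
\E\hat K-K\sim2\sum_{k=1}^K\Psi(\zeta_k)/z_k.
\end{equation}

In case i), $(1+z_k)(\zeta_k-z_k)\to0$. Hence $\Psi(\zeta_k)\sim\Psi(z_k)$, by
continuity along subsequences where $z$ is bounded and by (\ref{psi}) along
those where $z\to\infty$. In case ii), $\zeta_k\sim z_k\to\infty$, and
(\ref{psi}) gives the claim. \eop

The idea of removing $K$ exactly before approximating is Riedel's. He does so
inside the Leadbetter-Cryer integral, and his remainder function $\tilde Q(x)$
equals $2\Psi(|x|)$. Identity (\ref{count}) makes the same cancellation on each
sample path.

We now compare Theorem~\ref{main} with Theorem~7 of Riedel (1997a). Its
principal assertion is (\ref{formula}) for $z$ bounded away from zero and
infinity. Then $Nh^{2\ell+1}\to\infty$ automatically, so part i) proves that
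assertion, without its hypotheses $\int u\kappa(u)\,du=0$ and
$D\sqrt{Nh}\to0$. (If $g$ has no zeros, (\ref{crude}) gives $\E\hat K\to0$ in
this range.)

Its second assertion extends (\ref{formula}) to $Nh^{2\ell+3+2\nu}\to0$ when
$g'$ is H\"older of order $\nu\in(0,1)$. This is printed for $z\to0$, whereas
the accompanying text concerns $z\to\infty$. We treat both readings. In the
first two examples below, $t_i=(i-\frac12)/N$, $F'=1$, $w_i=1$, and $\kappa$ is
even and nonnegative.

\medskip\noindent
{\em Light smoothing, $z\to0$.} Part i) proves the assertion with no H\"older
condition, provided that $Nh^{2\ell+1}\to\infty$. For $\ell\le1$ this proviso
follows from Assumption A, since $D\ge1/(2N)$. In general it cannot be dropped.
For $\ell=2$ and $h=N^{-2/9}$, the printed hypotheses hold for any smooth $f$
satisfying Assumption B, but $s\to\infty$. Then (\ref{crude}) gives
$\E\hat K=O(1/h)$, while $H(z_k)\ge cs/h$.

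\medskip\noindent
{\em Heavy smoothing, $z\to\infty$.} Part ii) always gives (\ref{formula}) with
additive error $o(1)$, and also on the logarithmic scale. If $g'$ and $F'$ are
H\"older of order $\nu$, part i) gives relative error $o(1)$ when
\[
Nh^{2\ell+3+\nu}\to0\qquad\mbox{and}\qquad NDh^{\ell+1}\to0.
\]
The second condition is automatic for regularly spaced points. In the first,
$\nu$ cannot be replaced by Riedel's $2\nu$, or by any number larger than
$\nu$. To see this, take
\[
g(t)=(t-\tfrac12)\big(1+|t-\tfrac12|^\nu\big),\qquad h=N^{-1/(2\ell+3+\nu)}.
\]
Then $z^2=h^{-\nu}$ and $D/h^{\ell+2}=o(h^\nu)$. Since
$\inf_x\int\kappa(u)|x-u|^\nu du>0$, equation (\ref{mean}) gives
$m'\ge1+ch^\nu$. Since $F'$ is constant, (\ref{cov}) gives
$v'/v=O(D/h^2)=o(h^\nu)$ and $v\lambda=[1+o(h^\nu)]/z_1$. It follows that
$\zeta_1\ge z_1+c/z_1$. By (\ref{psi}) and (\ref{general}), the ratio of the
left side of (\ref{formula}) to the right side has upper limit at most
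$e^{-c}<1$.

\medskip\noindent
{\em The design density.} Continuity of $F'$ alone would not suffice, even for
constant $z$. Take $\ell=1$, $h=N^{-1/5}$, $w_i=1$ and $f=1+(t-\frac12)^2$, and
put $f_N=f+h^{1/4}\sin(t/\sqrt h)$. We construct smooth densities $p_j$,
starting from $p_1=1$. Given $p_j$, choose a large $N=N_j$ and distinct,
previously unused points $t_i$ with discrepancy at most $1/N$ for $p_j$. Add
narrow bumps of integral zero, avoiding the earlier points, so that
$f(t_i)/p_{j+1}(t_i)=f_N(t_i)/p_j(t_i)$. The change can be kept $O(h^{1/4})$ in
supremum norm and below $1/N$ in $L_1$.

If $N_j$ grows fast enough, the $p_j$ converge uniformly to a positive
continuous density $F'$, and $D=O(1/N)$ along the $N_j$. The mean of $Z$ is
then the one for the pair $(f_N,p_j)$. The error term in (\ref{mean}) for this
pair is at most $C_jh^{-1/4}/(Nh^2)$, which we may make less than one. Thus
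$m=h^{-1/4}[\cos(t/\sqrt h)+o(1)]$, while $v=O(h)$. The signs of $Z$ at the
multiples of $\pi\sqrt h$ show that $\E\hat K\to\infty$, although $z_1$ is
constant.

\medskip
Finally, the two-stage estimator of Riedel (1997b) needs a pilot estimate that
rarely miscounts the change points. By (\ref{count}), the probability that
$\hat K\ne K$ is at most $\E[\sum_kW_k+R+B]$. Under Assumptions A and B,
(\ref{window}) and (\ref{rest}) show that this probability decays faster than
every power of $N$ as soon as $Nh^{2\ell+3}/\ln N\to\infty$.

\begin{thebibliography}{99}

\bibitem{CL} Cram\'er, H. and Leadbetter, M. R. (1967), {\em Stationary and
Related Stochastic Processes}, Wiley, New York.

\bibitem{GM} Gasser, Th. and M\"uller, H.-G. (1984), Estimating regression
functions and their derivatives by the kernel method, {\em Scand. J. Statist.}
{\bf 11}, 171--185.

\bibitem{Kr} Kratz, M. F. (2006), Level crossings and other level functionals
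of stationary Gaussian processes, arXiv:math/0612577.

\bibitem{LC} Leadbetter, M. R. and Cryer, J. D. (1965), On the mean number of
curve crossings by non-stationary normal processes, {\em Ann. Math. Statist.}
{\bf 36}, 509--516.

\bibitem{Ma} Mammen, E. (1995), On qualitative smoothness of kernel density
estimates, {\em Statistics} {\bf 26}, 253--267.

\bibitem{MMF} Mammen, E., Marron, J. S. and Fisher, N. I. (1992), Some
asymptotics for multimodality tests based on kernel density estimates,
{\em Probab. Theory Related Fields} {\bf 91}, 115--132.

\bibitem{Ni} Niederreiter, H. (1992), {\em Random Number Generation and
Quasi-Monte Carlo Methods}, SIAM, Philadelphia.

\bibitem{Ri} Rice, S. O. (1945), Mathematical analysis of random noise,
{\em Bell System Tech. J.} {\bf 24}, 46--156.

\bibitem{R95} Riedel, K. S. (1995), Piecewise convex function estimation and
model selection, in {\em Approximation Theory VIII}; arXiv:1803.03903.

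\bibitem{R97a} Riedel, K. S. (1997a), Improved asymptotics for zeros of kernel
estimates via a reformulation of the Leadbetter-Cryer integral, {\em Statist.
Probab. Lett.} {\bf 32}; arXiv:1803.03896.

\bibitem{R97b} Riedel, K. S. (1997b), Piecewise convex function estimation:
pilot estimators, {\em Ann. Statist.} {\bf 25}; arXiv:1803.03899.

\end{thebibliography}
\end{document}
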